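\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]

\def \ep{\hbox{ }\hfill$\Box$}

\begin{document}

\title{A Short Proof of Solvability, Compactness and Global Uniqueness for Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Bai, Huang and Wang proved that a tensor complementarity problem has a nonempty compact solution set if its tensor is a $P$ tensor, and exactly one solution if its tensor is a strong $P$ tensor. We give short, self-contained proofs of both theorems. The solution set is a continuous image of the intersection of $n+1$ closed subsets of a simplex, and the definition of a $P$ tensor says at once that these subsets form a Knaster--Kuratowski--Mazurkiewicz covering. Nonemptiness and compactness thus come from a single step. For strong $P$ tensors, we also show that the intermediate value theorem can replace the covering argument. \vspace{3mm}

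\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity problem; Global uniqueness and solvability; $P$ tensor; Strong $P$ tensor; KKM lemma\vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33; 15A69
\end{abstract}

\section{Introduction}

The tensor complementarity problem arises when the linear map in a linear complementarity problem \cite{cps92} is replaced by a homogeneous polynomial map. In the linear case, $P$-matrices are characterized by global uniqueness and solvability (the GUS-property). Answering a question of Song and Qi \cite{sq15}, Bai, Huang and Wang \cite{bhw16} showed that this characterization fails for $P$ tensors, and proved two theorems in its place: a $P$ tensor gives a nonempty compact solution set, and a strong $P$ tensor gives the GUS-property.

The earlier proofs treat existence and compactness separately. In \cite{bhw16}, existence is quoted from Song and Qi \cite[Corollaries 3.2 and 3.3]{sq14}. Following Berman and Plemmons \cite{bp94}, they pass to the class of $R$-tensors and solve an auxiliary variational inequality on a simplex. Gowda, Luo, Qi and Xiu \cite[Theorem 3.1 and Corollary 3.2]{glqx15} and Gowda \cite{g17} use topological degree instead. Boundedness is then obtained by normalizing an unbounded sequence of solutions \cite{bhw16,glqx15,g17}, or from an explicit estimate \cite[Theorem 3.8]{sy16}.

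In this paper, we obtain existence and compactness together, from one application of the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. Its classical counting proof is included, so that no existence theorem is quoted. The theorem on strong $P$ tensors follows in one more line. We also give a second proof of it, which needs only compactness and the intermediate value theorem.

The theorems are not new, and several ingredients are borrowed. The simplex with one homogenizing variable appears in \cite{bp94,sq14}. Labelings and intersection theorems of Sperner--KKM type were applied to nonlinear complementarity problems by Fisher and Gould \cite{fg74} and Freidenfelds \cite{f74}. Sign conditions on the products $x_iF_i(x)$, and truncation to a bounded set, go back to Karamardian \cite{k72} and Mor\'e \cite{m74}. The uniqueness argument is that of Mor\'e \cite{m74a}. Our contribution is the covering (\ref{cover}) below, together with the observation that strong $P$ tensors require no fixed point theorem.

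Sect.~2 contains the definitions and the KKM lemma. The theorem on $P$ tensors is proved in Sect.~3, and the theorem on strong $P$ tensors in Sect.~4. Sect.~5 concludes.

\section{Preliminaries}

Let $m\geq 2$ and $n\geq 1$ be integers, and put $[n]:=\{1,\ldots,n\}$. We write $\mathbb{R}^n_+$ for the nonnegative orthant and $T_{m,n}$ for the space of real tensors ${\cal A}=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Such a tensor defines a homogeneous map of degree $m-1$ by
$$
({\cal A}x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\quad i\in[n].
$$
Given $q\in\mathbb{R}^n$, put $F(x):={\cal A}x^{m-1}+q$. The problem TCP$(q,{\cal A})$ asks for a vector $x$ with
$$
x\geq 0,\quad F(x)\geq 0,\quad x^TF(x)=0.
$$
Since the first two conditions make each $x_iF_i(x)$ nonnegative, an equivalent system is
\begin{equation}\label{tcp}
x\geq 0,\quad F(x)\geq 0,\quad x_iF_i(x)\leq 0\quad\forall i\in[n].
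\end{equation}
The problem has the {\bf GUS-property} if it has exactly one solution for each $q\in\mathbb{R}^n$.

\begin{Definition}[\cite{sq15,sq14}]
A tensor ${\cal A}\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] a {\bf $P$ tensor} if $\max_i x_i({\cal A}x^{m-1})_i>0$ for all nonzero $x\in\mathbb{R}^n$;
\item[(ii)] {\bf strictly semi-positive} if the same holds for all nonzero $x\in\mathbb{R}^n_+$.
\end{itemize}
\end{Definition}

We work on the simplex
$$
\Delta:=\{z=(z_0,\ldots,z_n)\in\mathbb{R}^{n+1}_+: z_0+\cdots+z_n=1\}.
$$
The next lemma is classical, and so is its proof, which is Sperner's count \cite{s28}.

\begin{Lemma}[KKM \cite{kkm29}]\label{lem-kkm}
Let $C_0,\ldots,C_n$ be closed subsets of $\Delta$. Suppose that for each $z\in\Delta$ there is an index $i$ with $z_i>0$ and $z\in C_i$. Then $C_0\cap\cdots\cap C_n\neq\emptyset$.
\end{Lemma}

{\bf Proof.}
Triangulate $\Delta$, and give each vertex $z$ any label $i$ with $z_i>0$. We claim that an odd number of $n$-dimensional cells carry all the labels. This is clear for $n=0$. For $n\geq1$, count the pairs consisting of a cell and a facet of it labeled $0,\ldots,n-1$. A fully labeled cell occurs in one pair, and any other cell in none or two. An interior facet with these labels occurs in two pairs, and a boundary facet in one. Such boundary facets can only lie in the face $z_n=0$, so their number is odd by induction. The claim follows.

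By hypothesis, the labels can be chosen so that a vertex labeled $i$ lies in $C_i$. Some cell then meets every $C_i$. As the mesh tends to zero, a subsequence of these cells converges to a point, which lies in all the closed sets $C_i$.
\ep

\medskip
The question that concerns us is the following.
\begin{itemize}
\item[{\bf Q1}] {\it Can nonemptiness and compactness of the solution set be read off together from the definition of a $P$ tensor}?
\end{itemize}

\section{Answer to {\bf Q1}}

We first recall why uniqueness cannot be part of the conclusion.

\begin{Example}[\cite{bhw16}]
Let ${\cal A}x^3=(x_1(x_1-x_2)^2,\;x_2^3)^T$. This is a $P$ tensor: use the index $2$ if $x_2\neq0$, and the index $1$ otherwise. For $q=(0,-1)^T$, both $(0,1)^T$ and $(1,1)^T$ are solutions.
\end{Example}

The following theorem contains the theorem of \cite[Sect.~3]{bhw16}.

\begin{Theorem}\label{thm-P}
Let ${\cal A}\in T_{m,n}$ be a $P$ tensor or, more generally, strictly semi-positive. Then TCP$(q,{\cal A})$ has a nonempty compact solution set for every $q\in\mathbb{R}^n$.
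\end{Theorem}

{\bf Proof.}
Write the points of $\Delta$ as $(t,x)$, where $t=z_0$, and put $G(t,x):={\cal A}x^{m-1}+t^{m-1}q$. Consider the closed sets
\begin{equation}\label{cover}
\begin{aligned}
C_0&:=\{(t,x)\in\Delta:\ x_iG_i(t,x)\leq 0\ \ \forall i\in[n]\},\\
C_i&:=\{(t,x)\in\Delta:\ G_i(t,x)\geq 0\},\qquad i\in[n].
\end{aligned}
\end{equation}
A point of $C_0$ has $t>0$, since otherwise $x\geq 0$ would be nonzero with $x_i({\cal A}x^{m-1})_i\leq0$ for all $i$. A point outside $C_0$ has $x_iG_i(t,x)>0$ for some $i$, so it has $x_i>0$ and lies in $C_i$. By Lemma \ref{lem-kkm}, the compact set $C:=C_0\cap\cdots\cap C_n$ is nonempty.

The map $\pi(t,x):=x/t$ takes $\{(t,x)\in\Delta:t>0\}$ continuously onto $\mathbb{R}^n_+$, and $G(t,x)=t^{m-1}F(x/t)$ there. Comparing (\ref{cover}) with (\ref{tcp}), we see that the solution set is $\pi(C)$. It is therefore nonempty and compact.
\ep

\medskip
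The closest earlier proof is that of \cite{sq14}. It solves the variational inequality on $\Delta$ for the map $(t,x)\mapsto(t,\,{\cal A}x^{m-1}+tq+te)$, where $e$ is the vector of ones. It then excludes $t=0$ by the $R$-property and identifies the multiplier of the constraint $\sum_i z_i=1$. This gives existence, and compactness remains to be proved. The proof above needs no variational inequality, multiplier or intermediate class of tensors, and no separate argument for boundedness or closedness. Its one tool also comes earlier in the usual development, where the KKM lemma yields Brouwer's theorem, which in turn yields the solvability of variational inequalities.

The next observation is not used in any proof. It shows that some tool as strong as Lemma \ref{lem-kkm} is to be expected here.

\begin{Proposition}\label{prop-B}
Brouwer's fixed point theorem for $[0,1]^n$ follows by polynomial approximation from the solvability of complementarity problems with $P$ tensors.
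\end{Proposition}

{\bf Proof.}
By Bernstein approximation and compactness, it suffices to treat a polynomial map $f$ of the cube into itself, say of degree at most $d$, where $d\geq1$. For odd $k>d$, the $n+1$ forms
$$
t^k,\qquad x_i^k+t^{k-1}x_i-t^kf_i(x/t)\quad(i\in[n])
$$
in the variables $(t,x)$ define a tensor in $T_{k+1,n+1}$. It is a $P$ tensor, because $t\cdot t^k>0$ for $t\neq0$, while the other forms reduce to $x_i^k$ for $t=0$. A solution for $q=(-1,0,\ldots,0)^T$ has $t=1$, $x\geq 0$ and
$$
x_i^k+x_i=\max\{f_i(x),0\}\quad\forall i\in[n].
$$
Thus $r:=\max\{1,\|x\|_\infty\}$ satisfies $r^k\leq cr^d$ with $c$ independent of $k$. As $k\to\infty$, these solutions therefore have a cluster point $\bar x\in[0,1]^n$, and $\bar x_i\leq f_i(\bar x)\leq1$. This gives $\bar x_i=f_i(\bar x)$ if $\bar x_i=1$. If $\bar x_i<1$, the same equality holds because $x_i^k\to0$ along the subsequence.
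\ep

\section{Strong $P$ Tensors and the GUS-Property}

We now turn to uniqueness.

\begin{Definition}
A map $H:K\subseteq\mathbb{R}^n\to\mathbb{R}^n$ is a {\bf $P$-function} on $K$ if
$$
\max_{i\in[n]}\,(x_i-y_i)(H_i(x)-H_i(y))>0\quad\mbox{whenever } x,y\in K,\ x\neq y.
$$
Following \cite{bhw16}, ${\cal A}$ is a {\bf strong $P$ tensor} if $F(x)={\cal A}x^{m-1}+q$ is a $P$-function on $\mathbb{R}^n$. This condition does not depend on $q$.
\end{Definition}

The next result contains the theorem of \cite[Sect.~4]{bhw16}. As in \cite[Theorem 6.1]{g17}, the hypothesis is needed only on the orthant.

\begin{Theorem}\label{thm-sP}
Let ${\cal A}\in T_{m,n}$ be a strong $P$ tensor or, more generally, let $x\mapsto{\cal A}x^{m-1}$ be a $P$-function on $\mathbb{R}^n_+$. Then TCP$(q,{\cal A})$ has the GUS-property.
\end{Theorem}

{\bf Proof.}
Taking $y=0$ in the definition shows that ${\cal A}$ is strictly semi-positive, so a solution exists by Theorem \ref{thm-P}. Any two solutions $x,y$ satisfy
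$$
(x_i-y_i)(F_i(x)-F_i(y))=-x_iF_i(y)-y_iF_i(x)\leq0\quad\forall i\in[n],
$$
and hence coincide.
\ep

\medskip
For this theorem, even Lemma \ref{lem-kkm} can be avoided. Uniqueness forces continuous dependence on a parameter, so the coordinates can be found one at a time. Recursion on the last coordinate is familiar from algorithms for $P$-matrices \cite{mu74} and for contraction maps \cite{fgms20}. The statement of the next lemma is known, and its existence part is usually drawn from Brouwer's theorem or degree theory (see \cite{fp03}).

\begin{Lemma}\label{lem-box}
Let $H$ be a continuous $P$-function on $B=[0,R]^n$, where $R>0$. Then exactly one $x\in B$ satisfies
\begin{equation}\label{box}
(y_i-x_i)H_i(x)\geq0\quad\forall y\in B,\ \forall i\in[n].
\end{equation}
\end{Lemma}

{\bf Proof.}
If $x$ and $x'$ both satisfy (\ref{box}), then adding their inequalities gives $(x_i-x_i')(H_i(x)-H_i(x'))\leq0$ for all $i$, so $x=x'$.

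For existence, we use induction on $n$. For fixed $s\in[0,R]$, the map $u\mapsto(H_i(u,s))_{i<n}$ is a continuous $P$-function on $[0,R]^{n-1}$. Let $u(s)$ be the unique point that the lemma assigns to it; for $n=1$, this is the empty vector. If $s_k\to s$, then every cluster point of the bounded sequence $u(s_k)$ satisfies the inequalities that determine $u(s)$. So $u$ is continuous, and so is $g(s):=H_n(u(s),s)$. Take $s=0$ if $g(0)\geq0$, and otherwise take $s=R$ if $g(R)\leq0$. In the remaining case $g(0)<0<g(R)$, take a zero $s$ of $g$. Then $x=(u(s),s)$ satisfies (\ref{box}).
\ep

\medskip
{\bf Second proof of existence in Theorem \ref{thm-sP}.}
Since ${\cal A}$ is strictly semi-positive, $t>0$ on the compact set $C_0$ of (\ref{cover}). Hence
$$
S:=\{x\geq0:\ x_iF_i(x)\leq0\ \ \forall i\in[n]\}=\pi(C_0)
$$
is bounded, say $S\subseteq[0,R)^n$. Let $x$ be given by Lemma \ref{lem-box} with $H=F$. Taking $y=0$ in (\ref{box}) gives $x\in S$, so $x_i<R$ for all $i$. Taking $y=(R,\ldots,R)^T$ then gives $F(x)\geq0$. Thus $x$ satisfies (\ref{tcp}).
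\ep

\section{Conclusions}

We have reproved both theorems of Bai, Huang and Wang at full strength. For a $P$ tensor, the sets (\ref{cover}) form a KKM covering whose intersection is mapped continuously onto the solution set, and this gives nonemptiness and compactness at once. For a strong $P$ tensor, the GUS-property follows in one more line, and it can also be obtained from the intermediate value theorem.

The covering uses strict semi-positivity directly. The longer arguments of \cite{sq14,glqx15,g17} also apply to the wider class of $R$-tensors, which lies outside the two theorems and is not treated here.

\end{document}
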